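\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}[definition]{Problem}

\DeclareMathOperator{\diag}{diag}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ubar}[1]{\underline{#1}}

\title{\bf Containment of Exact SIR Markovian Processes on Networks\\ without a Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogura and Preciado gave a geometric program for choosing infection and recovery rates so that, within a budget $\bar C$, the expected number $\lambda$ of infections in the exact networked SIR process is at most a target $\bar\lambda$. Their constraints force the linearized epidemic to be stable. We remove this requirement by optimizing the nonlinear final-size bound $\Lambda\ge\lambda$, which never exceeds their bound but is not convex. For every network, and for nonnegative costs that are convex in the logarithms of the rates (posynomials included), a randomized polynomial-time algorithm meets both the budget and the target whenever some allocation of cost $C$ has $C/\bar C+\Lambda/\bar\lambda\le1-\eps$. Here $\Lambda$ is evaluated at infection rates larger by a factor $1+\eps$. Under an exposure assumption, which holds when recovery rates are comparable and each susceptible node has logarithmically many initially infected neighbors, $\Lambda$ can be replaced by the exact $\lambda$, with margins $O(\eps)$. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the constant $1$ is optimal in both statements.
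\end{abstract}

\section{Introduction}

How to spend a limited budget against a contagion is a basic question in the control of networks~\cite{Nowzari}. Geometric programming has become a standard tool for it, with objectives such as the decay rate of a linearized model~\cite{Preciado,Hota} or the basic reproduction number~\cite{Smith}. For the susceptible-infected-removed (SIR) model, Ogura and Preciado~\cite{OP} showed that the tool also applies to the \emph{exact} Markov process. Their main theorem gives posynomial constraints on the rates that suffice to keep the expected number of infections below a target.

That theorem has two limitations. Its constraints make the linearized dynamics Hurwitz stable, so it is silent when the budget cannot stabilize the whole network. It also gives no comparison with the best allocation. The two are related, because a good allocation may have to give up a dense part of the network in order to protect the rest.

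Sharper bounds for \emph{fixed} rates are known. Message passing bounds the exact process on every graph~\cite{Karrer,Wilkinson2}, and the Kermack--McKendrick equations bound it on the complete graph~\cite{Wilkinson1}. Such bounds saturate, which makes their minimization nonconvex. For a related nonconvex problem in the mean-field SIS model, Mai, La, and Battou~\cite{Mai} give local methods and a convex relaxation that is exact when infection costs are high enough. Approximation algorithms have mainly been developed for the removal of edges or nodes. If transmission is certain, Hayrapetyan et al.~\cite{HKPS} lose factors $1/\alpha$ in the budget and $1/(1-\alpha)$ in the outbreak size, for any $\alpha\in(0,1)$. For random transmission, Babay et al.~\cite{Babay} obtain constant factors for uniform edge costs and probabilities when the minimum cut is large. They obtain a logarithmic budget factor when the uncontrolled percolated graph has polynomially many paths in expectation, and factors $O(n^{2/3})$ in general. We know of no earlier constant-factor guarantee for the rate allocation problem of~\cite{OP} outside the stable regime.

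The goal of this paper is to provide one. We work with the nonlinear final-size bound $\Lambda$, and with nonnegative costs that are convex in the logarithms of the rates. The theorem of~\cite{OP} turns out to be one member of a family of geometric programs, which together certify exactly the affordable allocations with $\Lambda\le\bar\lambda$ (Theorem~\ref{thm:family}). Our main result, Theorem~\ref{thm:main}, finds such an allocation in randomized polynomial time, on any network, provided that some allocation satisfies
\[
\frac{\text{cost}}{\text{budget}}+\frac{\Lambda}{\text{target}}\le 1
\]
with a margin $\eps$ in the inequality and in the infection rates. The budget, the target, and the limits on the rates are all met without violation. Under an exposure assumption, which requires degrees of at least logarithmic size, the same holds with the exact expected number of infections in place of $\Lambda$ (Theorem~\ref{thm:exact}). Under the Small Set Expansion Hypothesis, no point of this trade-off can be improved (Theorem~\ref{thm:hard}).

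The algorithm solves a linear program over the distributions of single nodes and rounds them at a common quantile. Common-quantile rounding is familiar from cut problems~\cite{HKPS} and from continuous submodular minimization~\cite{Bach}, and the shape of our trade-off is that of~\cite{HKPS}. The new ingredients are the constraints that link neighboring distributions, and the use of the quantiles of $X/U$ in place of those of $X$, where $U$ is uniform and independent of $X$. These quantiles respect sums, concave saturation, and our costs simultaneously, so no error accumulates along chains of transmission. The bound $\lambda\le\Lambda$ itself is of a known type, and we prove it only for completeness.

Section~\ref{sec:model} states the problem. Section~\ref{sec:bound} gives the family of geometric programs, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:opt} the optimality results. Section~\ref{sec:isol} treats isolation. Section~\ref{sec:ex} gives an example in which the theorem of~\cite{OP} needs a budget larger than ours by a factor almost linear in the number of nodes.

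\subsection{Mathematical Preliminaries}

Graphs are undirected, with nodes $1,\dots,n$ and adjacency matrix $A=[a_{ij}]$. Inequalities between vectors are entrywise, logarithms are natural, and $x_+=\max(x,0)$. We write
\[
\varphi(x)=1-e^{-x}.
\]
This function is increasing and concave, with $\varphi(x)\le\min(1,x)$ for $x\ge0$ and $\varphi(x)\ge x/2$ for $x\in[0,1]$. A function $f$ of positive variables is \emph{convex in log scale} if $t\mapsto f(e^t)$ is convex. Every posynomial has this property~\cite{Boyd}.

We use Harris' inequality~\cite{Harris}, which says that two increasing events in independent real random variables are nonnegatively correlated. We also use the following two results.

\begin{lemma}[\cite{Maurer}]\label{lem:tail}
If $X$ is a finite sum of independent nonnegative random variables $X_j$ with finite second moments, then for $t>0$,
\[
\Pr(X\le E[X]-t)\le\exp\Bigl(-\frac{t^2}{2\sum_jE[X_j^2]}\Bigr).
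\]
\end{lemma}

\begin{lemma}[{\cite[Lemma~9]{Manurangsi}}]\label{lem:biclique}
Assume the Small Set Expansion Hypothesis (SSEH) of~\cite{RS}. For every $\nu>0$ it is NP-hard, given a bipartite graph with $m$ vertices on each side, to distinguish the case where it contains $K_{(1/2-\nu)m,(1/2-\nu)m}$ from the case where it contains no $K_{\nu m,\nu m}$.
\end{lemma}

\section{SIR Model over Complex Networks}\label{sec:model}

In the networked SIR model, a susceptible node $i$ becomes infected at rate $\beta_i$ times its number of infected neighbors. An infected node $i$ is permanently removed at rate $\delta_i$. At time $0$ the nodes in $\cI$ are infected and the remaining nodes, forming $\cS\neq\emptyset$, are susceptible. We assume that every connected component meets $\cI$, since the other components play no role. Let $\lambda(\beta,\delta)$ be the expected number of nodes of $\cS$ that are ever infected.

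An allocation $(\beta,\delta)$ is \emph{admissible} if $\beta_i\in[\ubar\beta_i,\bar\beta_i]$ and $\delta_i\in[\ubar\delta_i,\bar\delta_i]$ for all $i$, where the intervals are given and lie in $(0,\infty)$. Its cost is
\[
C(\beta,\delta)=\sum_{i=1}^n\bigl(f_i(\beta_i)+g_i(\delta_i)\bigr).
\]
We put $\beta_{\min}=\min_i\ubar\beta_i$, $\delta_{\min}=\min_i\ubar\delta_i$, and $\delta_{\max}=\max_i\bar\delta_i$.

\begin{problem}[Resource allocation \cite{OP}]\label{prb}
Given $\bar C>0$ and $\bar\lambda>0$, find an admissible allocation with $C(\beta,\delta)\le\bar C$ and $\lambda(\beta,\delta)\le\bar\lambda$.
\end{problem}

\begin{assumption}\label{as:cost}
The costs $f_i$ and $g_i$ are nonnegative, continuous, and convex in log scale on their intervals. In statements about running time we also assume that the numerical data are rational, that the costs have Lipschitz constants at most exponential in the input length, and that they can be evaluated to $b$ binary places in time polynomial in $b$ and the input length.
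\end{assumption}

This covers posynomials with rational coefficients and polynomially bounded rational exponents. It also covers posynomials shifted by a constant so that doing nothing is free, as in the simulations of~\cite{OP}.

Let $I(0)$ be the indicator vector of $\cI$, let $J$ be the diagonal matrix indicating $\cS$, and put $F=J\diag(\beta)A-\diag(\delta)$. The main theorem of~\cite{OP} states that, for posynomial costs, an admissible allocation with $C\le\bar C$ solves Problem~\ref{prb} if some vector $v>0$ satisfies
\begin{equation}\label{eq:OP}
v^\top F+\delta^\top<0,\qquad v^\top I(0)<\bar\lambda+|\cI|.
\end{equation}
Since $F$ is Metzler, the first inequality makes $F$ Hurwitz stable and gives $-F^{-1}\ge0$.

We use Sellke's construction of the process~\cite{Sellke}. Node $j$ has an infectious period $T_j$, exponential with mean $1/\delta_j$, and node $i\in\cS$ has a threshold $\Theta_i$, exponential with mean $1$. All these variables are independent. Node $i$ is infected when its infection rate, integrated over time, reaches $\Theta_i$. Almost surely, the set of nodes ever infected is the union of the increasing sets
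\begin{equation}\label{eq:sellke}
\mathcal A_0=\cI,\qquad
\mathcal A_{k+1}=\cI\cup\Bigl\{i\in\cS:\ \Theta_i\le\beta_i\sum_ja_{ij}T_j\ind{j\in\mathcal A_k}\Bigr\}.
\end{equation}
The construction is equally valid for other laws of the periods $T_j$.

\section{Resource Allocation by Geometric Programs}\label{sec:bound}

This section replaces the linear bound behind \eqref{eq:OP} by one that saturates. For arbitrary positive rates, call a vector $z\ge0$ a \emph{supersolution} if
\begin{equation}\label{eq:super}
z_i\ge1\quad(i\in\cI),\qquad
z_i\ge\varphi\Bigl(\beta_i\sum_ja_{ij}\frac{z_j}{\delta_j}\Bigr)\quad(i\in\cS).
\end{equation}
The right-hand sides are continuous, nondecreasing in $z$, and at most $1$. Iterating them from $0$ therefore gives a least supersolution $z^*\le1$, which satisfies \eqref{eq:super} with equality. It is positive because every component meets $\cI$. We define
\[
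\Lambda(\beta,\delta)=\sum_{i\in\cS}z_i^*,
\]
which is nondecreasing in $\beta$.

\begin{proposition}\label{prop:upper}
We have $\lambda\le\Lambda(\beta,\delta)$. This holds for any independent infectious periods with $E[T_j]\le1/\delta_j$.
\end{proposition}

\begin{proof}
For $i\in\cS$, let $\mathcal A_k^i\subseteq\mathcal A_k$ be the sets given by \eqref{eq:sellke} when node $i$ is barred from entering. They depend on neither $\Theta_i$ nor $T_i$, and they agree with $\mathcal A_k$ until $i$ enters. Hence $i\in\mathcal A_{k+1}$ if and only if $\Theta_i\le\beta_i\sum_ja_{ij}T_j\ind{j\in\mathcal A_k^i}$. In particular, for every node $j$ the event $\{j\in\mathcal A_k\}$ is independent of $T_j$. Integrating out $\Theta_i$ and using Jensen's inequality, we get
\[
\Pr(i\in\mathcal A_{k+1})
=E\Bigl[\varphi\Bigl(\beta_i\sum_ja_{ij}T_j\ind{j\in\mathcal A^i_k}\Bigr)\Bigr]
\le\varphi\Bigl(\beta_i\sum_ja_{ij}\frac{\Pr(j\in\mathcal A_k)}{\delta_j}\Bigr).
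\]
By induction, $\Pr(i\in\mathcal A_k)\le z_i^*$ for all $i$ and $k$.
\end{proof}

We now bound $\varphi$ by monomials, a standard device in geometric programming~\cite{Boyd}. For $\kappa\in[0,1]$, let $c(\kappa)=\sup_{x>0}\varphi(x)/x^\kappa$. Then $0<c(\kappa)\le1$ and $c(1)=1$.

\begin{theorem}\label{thm:family}
For exponents $\kappa_i\in[0,1]$, $i\in\cS$, consider the following constraints on an admissible allocation and on positive variables $x_i,z_i$, $i\in\cS$, where $z_j=1$ for $j\in\cI$:
\begin{equation}\label{eq:GP}
\beta_i\sum_ja_{ij}\frac{z_j}{\delta_j}\le x_i,\qquad
c(\kappa_i)x_i^{\kappa_i}\le z_i,\qquad
\sum_{i\in\cS}z_i\le\bar\lambda,\qquad C(\beta,\delta)\le\bar C.
\end{equation}
They are posynomial constraints if the costs are posynomials.
\begin{enumerate}
\item An admissible allocation satisfies \eqref{eq:GP} for some $\kappa,x,z$ if and only if $C\le\bar C$ and $\Lambda\le\bar\lambda$. Every such allocation solves Problem~\ref{prb}.
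\item An admissible allocation with $C\le\bar C$ that satisfies \eqref{eq:OP} also satisfies \eqref{eq:GP} with all $\kappa_i=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{eq:GP} holds, then $z$ is a supersolution, so $\lambda\le\Lambda\le\bar\lambda$. Conversely, take $z=z^*$ and $x_i=\beta_i\sum_ja_{ij}z_j^*/\delta_j$. The function $t\mapsto\log\varphi(e^t)$ is concave, because its derivative $x/(e^x-1)$, where $x=e^t$, is decreasing. For $\kappa_i=x_i/(e^{x_i}-1)$ the supremum defining $c(\kappa_i)$ is therefore attained at $x_i$. Thus $c(\kappa_i)x_i^{\kappa_i}=\varphi(x_i)=z_i^*$, which proves the first claim.

For the second claim, let $y=-F^{-1}I(0)\ge0$ and $z_i=\delta_iy_i$. The equation $Fy=-I(0)$ says that $z_i=1$ on $\cI$ and $z_i=\beta_i\sum_ja_{ij}z_j/\delta_j$ on $\cS$. Hence $z>0$, and
\[
\sum_{i=1}^nz_i=\delta^\top y\le-v^\top Fy=v^\top I(0)<\bar\lambda+|\cI|.
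\]
So \eqref{eq:GP} holds with $x_i=z_i$.
\end{proof}

An exponent near $0$ gives up a node, while an exponent near $1$ treats it as rarely infected. Choosing the exponents is the nonconvex part of the problem, and we turn to it next.

\section{Resource Allocation without Stability}\label{sec:alg}

This section shows how to search the whole family \eqref{eq:GP} with one linear program. We first introduce the quantiles used for rounding. For a positive random variable $X$ with finitely many values, and for $\tau\in(0,1]$, define
\[
Q_X(\tau)=\max\bigl\{q>0:\ E[\min(X,q)]\ge\tau q\bigr\}.
\]
The function $q\mapsto E[\min(X/q,1)]$ is continuous and nonincreasing, equals $1$ for small $q$, and tends to $0$. So $Q_X(\tau)$ is well defined, and for $q>0$,
\begin{equation}\label{eq:Q}
Q_X(\tau)\ge q\iff \tau\le E[\min(X/q,1)]=\Pr(X/U\ge q),
\end{equation}
where $U$ is uniform on $(0,1)$ and independent of $X$. It follows that $Q_X\le Q_Y$ when $X\le Y$, that $Q_{cX}=cQ_X$ for constants $c>0$, and that
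\begin{equation}\label{eq:Qmean}
\min X\le Q_X(\tau)\le E[X]/\tau .
\end{equation}
For the constant $X=1$ we have $Q_X(\tau)=1/\tau$.

\begin{lemma}\label{lem:Q}
Let $X$ and $R$ be positive random variables on a common finite probability space, with $R\in[r_1,r_2]$ and $r_1>0$.
\begin{enumerate}
\item $Q_{\varphi(X)}(\tau)\ge\varphi(Q_X(\tau))$ for every $\tau$.
\item The ratio $\hat R(\tau)=Q_{RX}(\tau)/Q_X(\tau)$ lies in $[r_1,r_2]$. For every continuous $f$ on $[r_1,r_2]$ that is convex in log scale,
\[
\int_0^1f(\hat R(\tau))\,d\tau\le E[f(R)].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=Q_X(\tau)$. Since $\varphi$ is increasing and concave with $\varphi(0)=0$,
\[
\min(\varphi(X),\varphi(q))=\varphi(\min(X,q))\ge\frac{\varphi(q)}q\min(X,q).
\]
The right-hand side has expectation at least $\tau\varphi(q)$, which gives the first claim.

The range of $\hat R$ follows from $r_1X\le RX\le r_2X$. The inequality is an instance of the optimality of monotone couplings~\cite{Cambanis}, and we prove it directly. Take $U$ independent of $(X,R)$, and put $V=\log(X/U)$ and $V'=\log(RX/U)$, so that $V'-V=\log R$. For real $c$, Fubini's theorem and \eqref{eq:Q} give
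\begin{align*}
\int_0^1(\log\hat R(\tau)-c)_+\,d\tau
&=\int_{\mathbb R}\int_0^1\ind{\log Q_X(\tau)+c<t\le\log Q_{RX}(\tau)}\,d\tau\,dt\\
&=\int_{\mathbb R}\bigl(\Pr(V'\ge t)-\Pr(V+c\ge t)\bigr)_+\,dt\\
&\le\int_{\mathbb R}\Pr(V+c<t\le V')\,dt
=E[(\log R-c)_+].
\end{align*}
Exchanging the roles of $X$ and $RX$ gives the same inequality for $(c-\log\hat R)_+$. A continuous convex function of $t$ on a compact interval is a uniform limit of functions that are each a constant plus a nonnegative combination of terms $(t-c)_+$ and $(c-t)_+$. The second claim follows.
\end{proof}

\subsection{The Linear Program}

Fix a rational $\eps\in(0,1)$ and put $\eta=\eps/10$, so that $(1+\eta)^4\le1+\eps$. We use three kinds of finite rational grids.
\begin{itemize}
\item The grid $\mathcal B_i\subseteq[\ubar\beta_i,\bar\beta_i]$ contains both endpoints, and consecutive points have ratio at most $1+\eta$. It also contains a point $\beta_i^\circ$ with $f_i(\beta_i^\circ)\le\min f_i+\eta\bar C/(2n)$, found by one-dimensional convex search.
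\item The grid $\mathcal D_i\subseteq[\ubar\delta_i,\bar\delta_i]$ is defined in the same way from $g_i$.
\item Let $\sigma=\frac12\min(1,\beta_{\min}/\delta_{\max})$. The grid $\cH$ is the geometric progression with ratio $1+\eta$ that starts at $\sigma^n/\delta_{\max}$ and ends at its first term that is at least $2n/\delta_{\min}$.
\end{itemize}
Their sizes are polynomial in the input length and $1/\eps$. Let $\zeta(x)$ denote a fixed rational approximation with $\varphi(x)\le\zeta(x)\le(1+\eta)\varphi(x)$.

For each node $i$, the program chooses a probability distribution $\pi_i$ on $\mathcal B_i\times\mathcal D_i\times\cH$. We denote the three coordinates by $B_i$, $D_i$, and $H_i$. They stand for the infection rate, the recovery rate, and the exposure $\sum_ja_{ij}z_j/\delta_j$. Define
\[
Z_i=\begin{cases}\zeta(B_iH_i),&i\in\cS,\\ 1,&i\in\cI,\end{cases}
\qquad W_i=\frac{Z_i}{D_i},
\]
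and let $\mathcal W_i$ be the set of values of $W_i$ on the grid. The other variables are $u_{ijh}\ge0$, for $i\in\cS$, $j$ adjacent to $i$, and $h\in\cH$. The program is
\begin{subequations}\label{eq:LP}
\begin{align}
\text{minimize}\quad&\frac1{\bar C}\sum_{i=1}^nE[f_i(B_i)+g_i(D_i)]+\frac1{\bar\lambda}\sum_{i\in\cS}E[Z_i]\label{eq:LPobj}\\
\text{subject to}\quad&E[\min(W_j,w)]-w\Pr(H_i>h)\le u_{ijh}\qquad(w\in\mathcal W_j),\label{eq:LP1}\\
&\sum_{j:\,a_{ij}=1}u_{ijh}\le E[H_i\ind{H_i\le h}],\label{eq:LP2}
\end{align}
\end{subequations}
for all such $i$, $j$, and $h$. Each expectation or probability involves one node and is linear in its distribution. Hence \eqref{eq:LP} is a linear program of polynomial size.

\begin{proposition}\label{prop:relax}
For every admissible $(\beta,\delta)$, the program \eqref{eq:LP} has a feasible point of value at most
\[
\frac{C(\beta,\delta)}{\bar C}+\eta+(1+\eta)\frac{\Lambda((1+\eps)\beta,\delta)}{\bar\lambda}.
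\]
\end{proposition}

\begin{proof}
Move $\beta_i$ toward $\beta_i^\circ$ until it meets a grid point $\beta_i'$. Then $\beta_i'\le(1+\eta)\beta_i$, and convexity in log scale gives
\[
f_i(\beta_i')\le\max\{f_i(\beta_i),f_i(\beta_i^\circ)\}\le f_i(\beta_i)+\eta\bar C/(2n).
\]
Define $\delta_i'\ge\delta_i/(1+\eta)$ in the same way. The total cost increases by at most $\eta\bar C$.

Let $z$ be the least supersolution for $((1+\eps)\beta,\delta)$. If $i\in\cS$ is adjacent to $j$, then $z_i\ge\varphi(2\sigma z_j)\ge\sigma z_j$. Hence $\sigma^n\le z_j\le1$ for all $j$. For $i\in\cS$, the number
\[
y_i=(1+\eta)\sum_ja_{ij}z_j/\delta_j'
\]
therefore lies in $[\sigma^n/\delta_{\max},\,2n/\delta_{\min}]$, and there is $h_i\in\cH$ with $y_i\le h_i\le(1+\eta)y_i$. For $i\in\cI$ choose any $h_i\in\cH$.

Let $\pi_i$ be the point mass at $(\beta_i',\delta_i',h_i)$. For $i\in\cS$ we have $\beta_i'h_i\le(1+\eta)^4\beta_i\sum_ja_{ij}z_j/\delta_j$, so $Z_i\le(1+\eta)z_i$. The last inequality also holds on $\cI$. Consequently $\sum_ja_{ij}W_j\le y_i\le h_i$ for $i\in\cS$.

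Set $u_{ijh}=W_j$ if $h\ge h_i$, and $u_{ijh}=0$ otherwise. In the first case the constraints read $\min(W_j,w)\le W_j$ and $\sum_ja_{ij}W_j\le h_i$. In the second case they read $\min(W_j,w)-w\le0$ and $0\le0$. So the point is feasible, and its value is as claimed.
\end{proof}

\subsection{Rounding}

Given a feasible point of \eqref{eq:LP} and one number $\tau\in(0,1]$, common to all nodes, define
\begin{equation}\label{eq:round}
\hat\beta_i(\tau)=\frac{Q_{B_iH_i}(\tau)}{Q_{H_i}(\tau)},\qquad
\hat\delta_i(\tau)=\frac{Q_{Z_i}(\tau)}{Q_{W_i}(\tau)}.
\end{equation}

\begin{proposition}\label{prop:round}
For every $\tau\in(0,1]$, the allocation \eqref{eq:round} is admissible and satisfies
\begin{equation}\label{eq:roundL}
\Lambda(\hat\beta(\tau),\hat\delta(\tau))\le\frac1\tau\sum_{i\in\cS}E[Z_i].
\end{equation}
Moreover,
\begin{equation}\label{eq:roundC}
\int_0^1C(\hat\beta(\tau),\hat\delta(\tau))\,d\tau\le\sum_{i=1}^nE[f_i(B_i)+g_i(D_i)].
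\end{equation}
\end{proposition}

\begin{proof}
Admissibility and \eqref{eq:roundC} follow from the second part of Lemma~\ref{lem:Q}, applied with $(X,R)=(H_i,B_i)$ and with $(X,R)=(W_i,D_i)$.

Fix $\tau$ and omit it from the notation. We claim that
\begin{equation}\label{eq:sum}
Q_{H_i}\ge\sum_ja_{ij}Q_{W_j}\qquad(i\in\cS).
\end{equation}
Write $q_j=Q_{W_j}$ and $q=\sum_ja_{ij}q_j$. If $q\le\min\cH$, the claim follows from \eqref{eq:Qmean}. Otherwise let $h$ be the largest point of $\cH$ with $h\le q$. As a function of $w\ge0$, the left-hand side of \eqref{eq:LP1} vanishes at $0$, is affine between consecutive points of $\{0\}\cup\mathcal W_j$, and is nonincreasing after the last of them. Since $u_{ijh}\ge0$, inequality \eqref{eq:LP1} holds for every $w\ge0$, and in particular for $w=q_j$. Together with \eqref{eq:LP2}, this gives
\begin{align*}
E[\min(H_i,q)]&=E[H_i\ind{H_i\le h}]+q\Pr(H_i>h)\\
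&\ge\sum_{j:\,a_{ij}=1}\bigl(u_{ijh}+q_j\Pr(H_i>h)\bigr)
\ge\sum_ja_{ij}E[\min(W_j,q_j)]\ge\tau q.
\end{align*}
This proves \eqref{eq:sum}.

Now let $\hat z_i=Q_{Z_i}$, so that $Q_{W_j}=\hat z_j/\hat\delta_j$. For $i\in\cI$ we have $\hat z_i=1/\tau\ge1$. For $i\in\cS$, the first part of Lemma~\ref{lem:Q} and \eqref{eq:sum} give
\[
\hat z_i\ge Q_{\varphi(B_iH_i)}\ge\varphi(Q_{B_iH_i})=\varphi(\hat\beta_iQ_{H_i})
\ge\varphi\Bigl(\hat\beta_i\sum_ja_{ij}\frac{\hat z_j}{\hat\delta_j}\Bigr).
\]
Thus $\hat z$ is a supersolution for $(\hat\beta,\hat\delta)$, and \eqref{eq:roundL} follows from \eqref{eq:Qmean}.
\end{proof}

The two propositions combine into our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cost} hold, and let $\eps\in(0,1)$ be rational. There is a randomized algorithm, with running time polynomial in the input length and $1/\eps$, that either reports failure or returns an admissible allocation with $C\le\bar C$ and $\lambda\le\Lambda\le\bar\lambda$. It returns an allocation with probability at least $1/2$ whenever some admissible $(\beta,\delta)$ satisfies
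\begin{equation}\label{eq:main}
\frac{C(\beta,\delta)}{\bar C}+\frac{\Lambda((1+\eps)\beta,\delta)}{\bar\lambda}\le1-\eps.
\end{equation}
\end{theorem}

\begin{proof}
Round the cost values in \eqref{eq:LPobj} up to rationals, each by at most $\eta\bar C/(2n)$, and solve the resulting rational linear program exactly. Let $c_0$ and $\tau_0>0$ be the first and second terms of its objective at the optimum.

A trial draws $\tau$ uniformly from $(0,1]$, rounds it up to polynomially many binary places, and computes \eqref{eq:round}. It also computes an upper estimate of the cost with error at most $\eta\bar C$. It accepts if $\tau\ge\tau_0$ and the estimate is at most $\bar C$. By Propositions~\ref{prop:upper} and~\ref{prop:round}, an accepted allocation has the stated properties. The algorithm makes $\lceil2/\eps\rceil$ independent trials.

We check that polynomially many binary places suffice. For each variable $X$ in \eqref{eq:round}, the function $Q_X$ is continuous and piecewise of the form $Q_X(\tau)=a/(\tau-b)$. Here $a=E[X\ind{X\le x}]>0$ and $b=\Pr(X>x)$, where $x$ is the largest point of the support of $X$ with $x\le Q_X(\tau)$. The numbers $a$, $b$, and $\tau_0$ are rationals of polynomial length. So \eqref{eq:round} can be computed exactly for rational $\tau$, and on $[\tau_0,1]$ the derivative of $\log Q_X$ has absolute value $Q_X/a\le E[X]/(\tau_0a)$, which is at most exponential. By Assumption~\ref{as:cost}, the number of places can be chosen so that rounding any $\tau\ge\tau_0$ changes the cost by at most $\eta\bar C$.

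Now suppose that \eqref{eq:main} holds. Proposition~\ref{prop:relax} and the rounding of the cost values give
\[
c_0+\tau_0\le1-\eps+3\eta=1-7\eta.
\]
A trial accepts whenever the unrounded $\tau$ is at least $\tau_0$ and gives cost at most $(1-2\eta)\bar C$. By \eqref{eq:roundC} and Markov's inequality, this fails with probability at most
\[
\tau_0+\frac{c_0}{1-2\eta}\le\frac{1-7\eta}{1-2\eta}\le1-5\eta=1-\frac\eps2 .
\]
All trials therefore fail with probability at most $e^{-1}<1/2$.
\end{proof}

For any $\alpha\in(0,1)$, condition \eqref{eq:main} holds if some allocation uses a fraction $(1-\eps)\alpha$ of the budget and has $\Lambda((1+\eps)\beta,\delta)\le(1-\eps)(1-\alpha)\bar\lambda$. The choice $\alpha=1/2$ loses a factor $2+O(\eps)$ in each quantity. By Theorem~\ref{thm:family}, the output is feasible for one of the geometric programs \eqref{eq:GP}, which can then be used to refine it. Trying $\kappa_i=1$ as well covers, with no loss, every instance covered by \eqref{eq:OP}.

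\section{Optimality of the Allocation}\label{sec:opt}

This section first compares the algorithm with allocations that are good for the exact process. It then shows that the trade-off in \eqref{eq:main} is the best possible under SSEH.

\subsection{Comparison with the Exact Process}

The bound $\Lambda$ can be far from $\lambda$, for instance when the epidemic is likely to die out before it reaches a supercritical region. The next assumption rules this out. It does not involve the costs, the budget, or the allocation.

\begin{assumption}[Exposure]\label{as:exp}
For a given $\eps\in(0,1/2)$, let $\rho=\delta_{\max}/\delta_{\min}$ and $s=32\rho\,\eps^{-2}\log(2n/\eps)$. The nodes can be ordered, with those of $\cI$ first, so that the numbers defined by $p_j=1$ for $j\in\cI$ and
\[
e_i=\sum_{j\text{ before }i}a_{ij}p_j,\qquad p_i=\varphi(\ubar\beta_ie_i/\delta_{\max})\qquad(i\in\cS)
\]
satisfy $e_i\ge s$ for every $i\in\cS$.
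\end{assumption}

The assumption holds if every node of $\cS$ has at least $s$ neighbors in $\cI$. This occurs with high probability if the minimum degree is $d\ge2s$ and each node is initially infected independently with probability $2s/d$. Thus, for fixed $\rho$ and $\eps$, a vanishing fraction of initial infections suffices when $d\gg\log n$. The general form also allows the initial infections to be localized.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{as:exp}, for every $\beta\ge\ubar\beta$ and every $\delta$ with $\ubar\delta\le\delta\le\bar\delta$,
\[
\lambda((1+\eps)^2\beta,\delta)\ge(1-\eps)\Lambda(\beta,\delta).
\]
\end{proposition}

\begin{proof}
Let $r=1+\eps$ and $L=s/\delta_{\max}$. For $h\in[0,\infty)^{\cS}$, put $z_j(h)=\varphi(\beta_jh_j)$ on $\cS$ and $z_j(h)=1$ on $\cI$, and let
\[
\mu_i(h)=\sum_ja_{ij}z_j(h)/\delta_j .
\]
Start from $h^0=0$. Let $h_i^{k+1}=0$ if $\mu_i(h^k)<L$. Otherwise let $h_i^{k+1}$ be the smallest of $L,Lr,Lr^2,\dots$ that is at least $\mu_i(h^k)$. This update is monotone, so $h^k$ is nondecreasing in $k$, and always $h_i^{k+1}\le r\mu_i(h^k)$. Since $\mu_i\le n/\delta_{\min}\le nL$, each coordinate takes at most $2+\log n/\log r\le2n/\eps$ nonzero values. So the sequence becomes constant at some $h^\infty$, and the set $\mathcal P$ of pairs $(i,k)$ with $h_i^{k+1}>h_i^k$ has at most $2n^2/\eps$ elements.

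We show, by induction along the order in Assumption~\ref{as:exp}, that $h_i^\infty\ge\mu_i(h^\infty)$ and $z_i(h^\infty)\ge p_i$ for $i\in\cS$. If $z_j(h^\infty)\ge p_j$ for all earlier nodes, then $\mu_i(h^\infty)\ge e_i/\delta_{\max}\ge L$. Hence $h_i^\infty\ge\mu_i(h^\infty)\ge e_i/\delta_{\max}$, which gives both assertions. Thus $z(h^\infty)$ is a supersolution, and
\begin{equation}\label{eq:hinf}
\sum_{i\in\cS}z_i(h^\infty)\ge\Lambda(\beta,\delta).
\end{equation}

In Sellke's construction, define
\[
\mathcal U_k=\cI\cup\{j\in\cS:\Theta_j\le\beta_jh_j^k\},\qquad
P_i^k=\sum_ja_{ij}T_j\ind{j\in\mathcal U_k}.
\]
The terms of $P_i^k$ are independent. Its mean is $\mu=\mu_i(h^k)$, and the second moments of its terms sum to at most $2\mu/\delta_{\min}$. For $(i,k)\in\mathcal P$ we have $\mu\ge L$. Since $1-1/r\ge\eps/2$, Lemma~\ref{lem:tail} gives
\[
\Pr(P_i^k<\mu/r)\le\exp\Bigl(-\frac{\eps^2\mu\,\delta_{\min}}{16}\Bigr)\le\exp\Bigl(-\frac{\eps^2s}{16\rho}\Bigr)=\frac{\eps^2}{4n^2}.
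\]
So the event $G$ that $P_i^k\ge\mu_i(h^k)/r$ for all $(i,k)\in\mathcal P$ has probability at least $1-\eps$.

Consider the process with infection rates $r^2\beta$. We claim that, almost surely on $G$, every $\mathcal U_k$ is eventually infected. Almost surely $\mathcal U_0=\cI$. If $i\in\mathcal U_{k+1}\setminus\mathcal U_k$, then $(i,k)\in\mathcal P$, and on $G$,
\[
\Theta_i\le\beta_ih_i^{k+1}\le r\beta_i\mu_i(h^k)\le r^2\beta_iP_i^k .
\]
The claim follows from \eqref{eq:sellke} by induction.

Both $G$ and $\{\Theta_i\le\beta_ih_i^\infty\}$ are increasing in the independent variables $T_j$ and $-\Theta_j$. By Harris' inequality, node $i$ is infected with probability at least $(1-\eps)z_i(h^\infty)$. Summing over $\cS$ and using \eqref{eq:hinf} completes the proof.
\end{proof}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:cost} and~\ref{as:exp} hold, with $\eps$ rational. The algorithm of Theorem~\ref{thm:main} solves Problem~\ref{prb} with probability at least $1/2$ whenever some admissible $(\beta,\delta)$ satisfies
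\begin{equation}\label{eq:exact}
\frac{C(\beta,\delta)}{\bar C}+\frac{\lambda((1+\eps)^3\beta,\delta)}{\bar\lambda}\le1-2\eps.
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lower} to $(1+\eps)\beta$. The left-hand side of \eqref{eq:main} is then at most $(1-2\eps)/(1-\eps)\le1-\eps$.
\end{proof}

\subsection{Tightness of the Trade-off}

\begin{theorem}\label{thm:hard}
Assume SSEH, and fix rational $\alpha,\omega\in(0,1)$. It is NP-hard to distinguish between the following two kinds of instances of Problem~\ref{prb}:
\begin{enumerate}
\item some admissible allocation has $C\le(\alpha+\omega)\bar C$ and $\Lambda(2\beta,\delta)\le(1-\alpha+\omega)\bar\lambda$;
\item every admissible allocation has $C\ge(1+\omega)\bar C$ or $\lambda\ge(1+\omega)\bar\lambda$.
\end{enumerate}
This holds even if all recovery rates are fixed at $1$, the adjustable rates have monomial costs, and Assumption~\ref{as:exp} holds for a prescribed constant $\eps$.
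\end{theorem}

\begin{proof}
Let $\xi>0$ be a sufficiently small rational constant, depending on $\alpha$ and $\omega$.

\emph{Step 1: an unbalanced form of Lemma~\ref{lem:biclique}.} We show that it is NP-hard to distinguish the following cases for a bipartite graph with sides $\mathcal L$ and $\mathcal R$ of size $N$.
\begin{itemize}
\item[(A)] There are $\mathcal X\subseteq\mathcal L$ and $\mathcal Y\subseteq\mathcal R$ with $|\mathcal X|\le(\alpha+\xi)N$ and $|\mathcal Y|\ge(\alpha-\xi)N$, such that every neighbor of $\mathcal Y$ lies in $\mathcal X$.
\item[(B)] Any subset of $\mathcal L$ and any subset of $\mathcal R$, each of size at least $\xi N$, are joined by an edge.
\end{itemize}
Choose an integer $p$ with $2^{-p}\le\xi/2$, and let $\nu=\xi/(2p)$. Take the bipartite complement of the graph in Lemma~\ref{lem:biclique}, where we may assume that $m$ is large. Form its $p$th tensor power, in which two $p$-tuples are adjacent when they are adjacent in every coordinate.

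In the first case of the lemma, the complement has a left set and a right set, each of density in $[1/2-\nu,1/2]$, with no edge between them. Label the left set $1$ and the other left vertices $0$. Label the right set $0$ and the other right vertices $1$. Along any edge, the left label is at most the right label. Read the labels of a tuple as the binary digits of a number in $[0,1)$, and let $\mathcal X$ and $\mathcal Y$ consist of the left and right tuples whose number is below $\alpha$. Then all neighbors of $\mathcal Y$ lie in $\mathcal X$. Both densities are within $p\nu+2^{-p}\le\xi$ of $\alpha$, so (A) holds.

In the second case, any left and right sets of density at least $\nu$ are joined in the complement. We show by induction on $t$ that left and right sets of density at least $t\nu$ are joined in the $t$th power. In such a set, the first coordinates whose fibers have density at least $(t-1)\nu$ themselves have density at least $\nu$. Two such first coordinates, one from each side, are adjacent, and their fibers are joined by induction. Taking $t=p$ gives (B).

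\emph{Step 2: the network.} Choose an integer $k\ge4$ with $\xi^{8/k}\ge1-\xi$, and put $M=N^{k+1}$, $M'=N^{k+2}$, and $K=NM'$. Replace each vertex of $\mathcal L$ by a class of $M$ \emph{gates}, and each vertex of $\mathcal R$ by a class of $M'$ \emph{targets}. Join two classes completely when their vertices are adjacent. Add $K$ initially infected nodes adjacent to all gates, and make $N^2$ of them adjacent to all targets as well.

All recovery rates are $1$, and targets have infection rate $N^{-3}$. The only adjustable rates, and the only ones that carry a cost, are the infection rates of the gates. These range over $[b,N^kb]$, where $b=N^{-k}/K$, at cost $f(\beta)=(b/\beta)^\chi$. The rational exponent $\chi>0$ is chosen so that $\xi^2\le N^{-k\chi}\le\xi$. Then
\[
f(b)=1,\qquad f(N^kb)\le\xi,\qquad f(\beta)\ge\xi^{8/k}\ge1-\xi\quad\text{for }\beta\le N^4b.
\]
Set $\bar C=(1-3\xi)NM/(1+\omega)$ and $\bar\lambda=(1-3\xi)NM'/(1+\omega)$. Every susceptible node has at least $N^2$ initially infected neighbors, and $n=O(N^{k+3})$. So Assumption~\ref{as:exp} holds for large $N$.

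\emph{Step 3: case (A).} Give rate $b$ to the gates of $\mathcal X$, and rate $N^kb$ to the other gates. The cost is at most $(\alpha+2\xi)NM$. Let $z^*$ be the least supersolution for the doubled infection rates. A gate has at most $2K$ neighbors, so the gates of $\mathcal X$ have $z^*_i\le4N^{-k}$. The targets of $\mathcal Y$ then have
\[
z_i^*\le2N^{-3}\bigl(N^2+NM\cdot4N^{-k}\bigr)=10/N.
\]
There are $NM=M'$ gates in total, so $\Lambda(2\beta,\delta)\le(1-\alpha+\xi+11/N)NM'$. We have $\alpha(1+\omega)<\alpha+\omega$, and likewise with $1-\alpha$ in place of $\alpha$. Hence the instance is of the first kind when $\xi$ is small and $N$ is large.

\emph{Step 4: case (B).} Fix an admissible allocation. Call a class of gates \emph{open} if at least $N^k=M/N$ of its gates have rate at least $N^4b$. If fewer than $\xi N$ classes are open, then for large $N$,
\[
C\ge(1-\xi)^2(1-1/N)NM\ge(1-3\xi)NM=(1+\omega)\bar C.
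\]
Otherwise, by (B), more than $(1-\xi)NM'$ targets are adjacent to an open class. Fix such a target, such a class, and $N^k$ gates in the class with rate at least $N^4b$.

By Lemma~\ref{lem:tail}, the periods of the initially infected nodes sum to at least $K/2$ with probability $1-o(1)$. On this event, each chosen gate $j$ with $\Theta_j\le N^{4-k}/2$ is infected. The sum of $T_j\ind{\Theta_j\le N^{4-k}/2}$ over the chosen gates has mean at least $N^4/4$, and the second moments of its terms sum to twice its mean. By Lemma~\ref{lem:tail} again, it is at least $N^4/8$ with probability $1-o(1)$. On both events the target is infected unless its threshold exceeds $N/8$. These estimates are uniform in the allocation. Therefore, for large $N$,
\[
\lambda\ge(1-\xi)(1-o(1))NM'\ge(1+\omega)\bar\lambda,
\]
and the instance is of the second kind.
\end{proof}

For the instances above, the cost of a proposed allocation can be computed, and its $\lambda$ estimated by simulation, accurately enough to detect the factor $1+\omega$ in polynomial time. An algorithm that solved Problem~\ref{prb} on all instances of the first kind would therefore distinguish the two kinds. Hence, under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the right-hand side of \eqref{eq:main} cannot be replaced by any constant greater than $1$. Since $\lambda\le\Lambda$, the same is true of \eqref{eq:exact} for $\eps\le1/4$, where $(1+\eps)^3\le2$.

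\section{Resource Allocation with Isolation}\label{sec:isol}

In the second problem of~\cite{OP}, the infectious period of node $i$ is the minimum of a natural recovery time and an isolation time. The law of the isolation time depends on a vector $\gamma_i$ in a compact box of positive parameters, chosen at cost $h_i(\gamma_i)$. The isolation times are assumed in~\cite{OP} to be of phase type. Proposition~\ref{prop:upper} needs only a bound on the mean period, so we may allow arbitrary laws.

Suppose that $E[T_i]\le M_i(\gamma_i)$, where $M_i>0$ and $h_i\ge0$ are continuous, and $\log M_i$ and $h_i$ are convex in log scale. Posynomials qualify. Define
\begin{equation}\label{eq:g}
g_i(d)=\min\{h_i(\gamma_i):M_i(\gamma_i)\le1/d\},\qquad \frac1{\max M_i}\le d\le\frac1{\min M_i}.
\end{equation}

\begin{corollary}
Suppose that $f_i$ satisfies Assumption~\ref{as:cost}, that $g_i$ satisfies its computational part, and that a minimizer in \eqref{eq:g} can be computed in polynomial time. Suppose also that some $(\beta,\gamma)$ within the limits satisfies \eqref{eq:main} with $\delta_i=1/M_i(\gamma_i)$ and with cost $\sum_i(f_i(\beta_i)+h_i(\gamma_i))$. Then a polynomial-time algorithm finds, with probability at least $1/2$, parameters within the limits that cost at most $\bar C$ and give $\lambda\le\bar\lambda$.
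\end{corollary}

\begin{proof}
In logarithmic variables, \eqref{eq:g} is a partial minimization of a convex function over a compact convex set. So $g_i$ is convex in log scale and lower semicontinuous, and hence continuous on its interval. Since $g_i(1/M_i(\gamma_i))\le h_i(\gamma_i)$, Theorem~\ref{thm:main} applies and returns some $(\hat\beta,\hat\delta)$. Let $\hat\gamma_i$ attain $g_i(\hat\delta_i)$. The cost is unchanged and $E[T_i]\le1/\hat\delta_i$, so Proposition~\ref{prop:upper} gives $\lambda\le\bar\lambda$.
\end{proof}

For example, let $\gamma_i$ be the mean isolation time, with $h_i(\gamma_i)=c/\gamma_i$. One may take $M_i(\gamma_i)=\gamma_i$, and then $g_i(d)=cd$.

\section{Example}\label{sec:ex}

We compare the budgets needed by \eqref{eq:OP} and by Theorem~\ref{thm:main}. Fix $\nu\in(0,1/3)$. Take any connected graph in which $m=\lceil n^{1-\nu}\rceil$ susceptible nodes form a clique, and every other susceptible node has degree at most $d\le n$. Let all recovery rates be fixed at $1$ at no cost, and let $\beta_i\in[n^{-2},1]$ with $f_i(\beta_i)=1/\beta_i$ for every node.

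Condition \eqref{eq:OP} makes $F$ Hurwitz stable. The matrix $F$ is block triangular, and its block on $\cS$ is similar to a symmetric matrix. It follows that $\diag(\beta)^{-1}-A$, restricted to $\cS$, is positive definite. Testing this on the indicator of the clique gives
\begin{equation}\label{eq:clique}
\sum_{i\in\text{clique}}\frac1{\beta_i}>m(m-1).
\end{equation}
So the theorem of~\cite{OP} needs a budget of order at least $n^{2-2\nu}$, whatever the target.

Now leave the clique and $\cI$ at rate $1$, and give the other nodes the rate $n^{-\nu}/d$. This costs at most $dn^{1+\nu}$, and
\[
\Lambda(2\beta,\delta)\le m+2n^{1-\nu}\le4n^{1-\nu}.
\]
Condition \eqref{eq:main} then holds with $\eps=1/3$, $\bar C=3dn^{1+\nu}$, and $\bar\lambda=12n^{1-\nu}$. The algorithm confines the epidemic to $o(n)$ nodes in expectation, with a budget smaller by a factor of order $n^{1-3\nu}/d$. For polylogarithmic $d$ and small $\nu$, this factor is almost linear in $n$.

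Finally, raise the lower limit on the rates to $n^{-\nu}/d$, and suppose that $dn^\nu\le m-1$. Then \eqref{eq:clique} fails for every admissible allocation, so \eqref{eq:OP} is infeasible for every budget and target. The conclusion of Theorem~\ref{thm:main} is unchanged.

\section{Conclusion}

We have removed the stability requirement from the allocation theorem of Ogura and Preciado. For costs that are convex in log scale, one linear program and a common-quantile rounding optimize the nonlinear final-size bound on every network, losing a factor $2+O(\eps)$ in cost and in infections, with a margin $1+\eps$ in the infection rates. Under the exposure assumption the comparison is with the exact Markov process, and under SSEH the trade-off is optimal. Without that assumption the returned allocations are still certified for the exact process, but we do not claim that they are near-optimal for it. The linear program is polynomial in size but large, and we have not tested it numerically. It remains open whether a similar guarantee holds for the sharper message-passing bound, which would be the natural route to sparse networks.

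\end{document}
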